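\documentclass[12pt]{article}
\usepackage[margin=2.9cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\col}{\mathsf{col}}
\newcommand{\dom}{\mathsf{dom}}

\title{A Short Proof of the State Complexity Bounds\\ for Chromatic Memory in Finite Arenas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an infinite-duration game on an edge-colored graph, a finite-memory strategy is called \emph{chromatic} if its memory reads only the colors of the edges. Kozachinskiy (2022) proved that in a deterministic turn-based game on a finite graph with $n$ nodes, a winning strategy with $q$ states can always be replaced by a chromatic winning strategy with $(q+1)^n$ states. His proof simulates the given strategy along up to $n$ alternative histories and verifies the simulation by induction.

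We give a shorter proof with no simulation and no alternative histories. Each memory state stands for a set of infinite color sequences, and the transition function is defined by one inclusion between such sets. The same argument covers preference relations, where it lowers the bound from $(qn+1)^n$ to $n!\,q^n$. We also obtain the lower bound $q^n$ from a game with $n+1$ nodes that is decided in two moves. This game has exponentially many colors; a second short construction has four colors and $n+2$ nodes.
\end{abstract}

\section{Introduction}

Two players, Player 0 and Player 1, move a token forever along the edges of a finite directed graph, called an arena. Every node belongs to one of the players, and the owner of the current node picks the next edge. There are no random or simultaneous moves. The edges carry colors from a set $C$, so a play spells a sequence in $C^\omega$. Player 0 wins if this sequence lies in a given set $W\subseteq C^\omega$, the winning condition.

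A finite-memory strategy runs a finite automaton on the edges of the play. It chooses each move from the current node and the current state of this automaton. The number of states is the usual measure of how complicated the strategy is. This paper concerns the number of states needed when the automaton is shown less than the whole edge.

\subsection{Chromatic strategies}

A finite-memory strategy is chromatic if its automaton sees only the color of each edge. The moves may still depend on the current node. Suppose that Player 0 wins with $q$ states in an arena with $n$ nodes. Le Roux~\cite{leroux} showed that Player 0 then has a chromatic winning strategy with $2^{q(n^2+1)}$ states. Kozachinskiy~\cite{koz} reduced this to $(q+1)^n$, which is the main theorem of his paper. He also proved the bound $(qn+1)^n$ for preference relations, and constructed arenas with $n+3$ nodes in which $q^n$ chromatic states are necessary.

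\subsection{Example}
\label{subsec:example}

Let Player 1 start by choosing an edge whose color is any pair of bits $(g_1,g_2)$ and whose target is either of two nodes $v_1,v_2$. At $v_i$, Player 0 has two loops, colored $(i,0)$ and $(i,1)$, and wins only by taking the loop $(i,g_i)$. A general memory sees the target of the first edge and stores just the relevant bit, so two states are enough. A chromatic memory does not see which bit will be asked for. It has to store both, and so it needs four states.

\subsection{Our contribution}

Our main contribution is a simpler proof of the bound $(q+1)^n$, in the generality of~\cite{koz}.

In~\cite{koz}, a state of the new strategy is a table that assigns states of the old strategy to some of the nodes. The table describes the \emph{past}. Each entry must be witnessed by a path that starts in the right set, ends at the right node, follows the old strategy, has the colors seen so far, and produces the recorded state. Tables are updated along suitably defined good edges. The existence of the witnesses (``soundness'') is proved by induction, together with the fact that the current node has an entry (``completeness''). K\H{o}nig's lemma then turns the witnesses into an infinite play.

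We keep Kozachinskiy's tables and his rule for choosing a move, but let a table describe the \emph{future}. Write $L(v,m)$ for the set of color sequences that the old strategy can produce from the node $v$ in the state $m$. Write $L(f)$ for the union of these sets over the entries of a table $f$. The transition function is then one line:
\[
\text{on color $c$, give each node $v$ any state $m$ with $c\cdot L(v,m)\subseteq L(f)$, if there is one.}
\]
Good edges, witnesses and the soundness induction all disappear. In fact, the soundness invariant is false for our strategy, as we show at the end of Section~\ref{sec:first_upper}. What remains is to note that the current node has an entry and to use compactness once. The price is that transitions are specified by language inclusions, whereas the rule of~\cite{koz} can be read directly off the edges. This does not affect the number of states.

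The other two theorems of~\cite{koz} also get shorter proofs. For preference relations no second induction is needed, and the bound improves to $n!\,q^n$. For the lower bound, the example above extends at once to an arena with $n+1$ nodes and $q^n+qn$ colors. The theorem in~\cite{koz} does not restrict the colors, but its arena uses only five, so we add a version with four colors and $n+2$ nodes.

\subsection{Other related works}

Apart from~\cite{koz}, the closest work is that of Colcombet, Fijalkow and Horn~\cite[Lemma~4.2]{cfh}. To bound the general memory of closed winning conditions, they maintain a subset of the current left quotient of the condition and update it by language inclusion. This idea is theirs. Their update depends on the edge that was played, so it is not chromatic. We perform such an update at all nodes at once, against a single set $L(f)$, and this removes the dependence on the edge. No result of~\cite{koz} or~\cite{cfh} is used in our proofs.

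Chromatic memory was introduced by Kopczy\'nski~\cite{kop}, who asked whether a winning condition can require more chromatic than general memory in the worst case over all arenas. Casares~\cite{casares} showed that it can. Kozachinskiy~\cite{koz2} later showed that over finite arenas the gap can be infinite, even with finitely many colors. Bouyer, Fijalkow, Randour and Vandenhove~\cite{bfrv} characterized the chromatic memory structures that suffice for a closed condition in all finitely branching arenas. These works ask for bounds that do not depend on the arena, while here the arena is fixed.

\medskip

Section~\ref{sec:prelim} fixes the definitions and Section~\ref{sec:exact} states the results. The whole proof of the main theorem is in Section~\ref{sec:first_upper}. The last two sections treat preference relations and the lower bound.

\section{Preliminaries}
\label{sec:prelim}

\textbf{Notation.} We write $[n]=\{1,\ldots,n\}$, and $\dom(f)$ for the domain of a partial function~$f$. For a finite word $w$ and a set $K$ of infinite words, $w\cdot K=\{w\alpha\mid\alpha\in K\}$. The set $A^\omega$ carries the product topology, with $A$ discrete. It is compact when $A$ is finite. A set $K\subseteq A^\omega$ is closed exactly when it contains every sequence all of whose finite prefixes extend to elements of $K$.

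\subsection{Arenas}

An \emph{arena} over a set of colors $C$ consists of a finite set of nodes $V=V_0\sqcup V_1$ and a finite set of edges $E\subseteq V\times C\times V$, with at least one edge leaving each node. Player $i$ owns the nodes in $V_i$. The edge $(v,c,v')$ leads from $v$ to $v'$ and has color $c$. A \emph{path} is a finite or infinite sequence of edges of the form $e_k=(v_{k-1},c_k,v_k)$, $k=1,2,\ldots$, and its \emph{coloring} is $c_1c_2\ldots$.

\subsection{Strategies and memory structures}

We only need finite-memory strategies of Player 0. A \emph{memory structure} is a triple $\langle M,m_{init},\delta\rangle$, where $M$ is a finite set of states, $m_{init}\in M$ and $\delta\colon M\times E\to M$. It is \emph{chromatic} if $\delta(m,e)$ depends only on $m$ and the color of $e$. A \emph{$q$-state strategy} $S$ consists of a memory structure with $|M|=q$ and a next-move function, which assigns to each $(v,m)\in V_0\times M$ an edge $S(v,m)$ leaving $v$. The strategy is chromatic if its memory structure is. Since unused states can be added, it does not matter whether we ask for exactly $q$ or at most $q$ states.

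Take an infinite path $e_1e_2\ldots$ with nodes $v_0,v_1,\ldots$ and a state $m_0\in M$, and put $m_k=\delta(m_{k-1},e_k)$. The path is a \emph{play with $S$ from $(v_0,m_0)$} if $e_k=S(v_{k-1},m_{k-1})$ whenever $v_{k-1}\in V_0$. A play from a node $v$ means a play from $(v,m_{init})$. We let $\col(S,v)$ be the set of colorings of plays with $S$ from $v$, and put $\col(S,U)=\bigcup_{v\in U}\col(S,v)$ for $U\subseteq V$.

\subsection{Winning conditions and preference relations}

A strategy $S$ \emph{wins from $v$} for a winning condition $W\subseteq C^\omega$ if $\col(S,v)\subseteq W$. A \emph{preference relation} is a total preorder $\sqsubseteq$ on $C^\omega$. A strategy $S_2$ is \emph{at least as good as $S_1$ from $v$} if each $\beta\in\col(S_2,v)$ satisfies $\alpha\sqsubseteq\beta$ for some $\alpha\in\col(S_1,v)$.

\section{Exact Statements of the Results and Overviews of the Proofs}
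\label{sec:exact}

We begin with the main theorem.

\begin{theorem}[Kozachinskiy~\cite{koz}]
\label{thm:first_upper}
Let $S_1$ be a $q$-state strategy in an arena with $n$ nodes, and let $U$ be a set of nodes. Then some chromatic $(q+1)^n$-state strategy $S_2$ satisfies $\col(S_2,U)\subseteq\col(S_1,U)$.
\end{theorem}

\begin{corollary}[\cite{koz}]
Let $S_1$ be a $q$-state strategy in an arena with $n$ nodes. For every winning condition, some chromatic $(q+1)^n$-state strategy wins from all nodes from which $S_1$ wins.
\end{corollary}
\begin{proof}
In Theorem~\ref{thm:first_upper}, let $U$ consist of these nodes.
\end{proof}

In the proof, each state of $S_2$ is a promise that the remaining colors will form a sequence from a certain set. The first promise is $\col(S_1,U)$. After each color, $S_2$ makes a new promise that implies the previous one. The promised set never becomes empty and the first one is closed, so the first promise is kept.

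Keeping a chain of promises instead of a single one gives the next theorem. It implies the corresponding theorem of~\cite{koz}, because $n!\,q^n<(qn+1)^n$.

\begin{theorem}
\label{thm:second_upper}
Let $S_1$ be a $q$-state strategy in an arena with $n$ nodes, and let $\preceq$ be a total preorder on the nodes. Then some chromatic $(n!\,q^n)$-state strategy $S_2$ satisfies
\[
\col(S_2,v)\subseteq\bigcup_{u\,:\,v\preceq u}\col(S_1,u)\qquad\text{for every node $v$.}
\]
\end{theorem}

\begin{corollary}
Let $S_1$ be a $q$-state strategy in an arena with $n$ nodes. For every preference relation $\sqsubseteq$, some chromatic $(n!\,q^n)$-state strategy is at least as good as $S_1$ from every node.
\end{corollary}
\begin{proof}
We order the nodes as in~\cite{koz}. Let $W_v$ be the upward closure of $\col(S_1,v)$ under $\sqsubseteq$, and write $v\preceq u$ if $W_u\subseteq W_v$. Any two upward closed sets of a total preorder are nested, so $\preceq$ is a total preorder. Theorem~\ref{thm:second_upper} gives $\col(S_2,v)\subseteq W_v$ for every $v$, which is the claim.
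\end{proof}

The last theorem is the lower bound. Adding isolated nodes with loops to either of its arenas gives the statement of~\cite{koz}, which has $n+3$ nodes.

\begin{theorem}
\label{thm:lower_bound}
For all positive integers $n,q$ there are an arena, a node $u$ and a $q$-state strategy $S_1$ such that every chromatic strategy $S_2$ with $\col(S_2,u)\subseteq\col(S_1,u)$ has at least $q^n$ states. The arena can be chosen to have either of the following sizes:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $n+1$ nodes and $q^n+qn$ colors;
\item $n+2$ nodes and $4$ colors.
\end{enumerate}
\end{theorem}

In both arenas the colors announce $n$ numbers, and Player 0 is then asked about one of them. The edges reveal in time which number matters, but the colors do not.

\section{Proof of Theorem \ref{thm:first_upper}}
\label{sec:first_upper}

Let $\langle M,m_{init},\delta\rangle$ be the memory structure of $S_1$, and let $L(v,m)$ be the set of colorings of plays with $S_1$ from $(v,m)$. These plays form a non-empty closed subset of the compact space $E^\omega$, so their continuous image $L(v,m)$ is non-empty and closed. If $e=(v,c,v')$ is an edge such that $v\in V_1$ or $e=S_1(v,m)$, then prepending $e$ to plays shows that
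\begin{equation}
\label{eq:step}
c\cdot L\big(v',\delta(m,e)\big)\subseteq L(v,m).
\end{equation}

\begin{definition}
A \textbf{table} is a partial function $f$ from $V$ to $M$. Put
\[
L(f)=\bigcup_{v\in\dom(f)}L(v,f(v)).
\]
A \textbf{$c$-update} of $f$ is a table that maps each node $v$ to some state $m$ with $c\cdot L(v,m)\subseteq L(f)$ if such a state exists, and is undefined at $v$ otherwise.
\end{definition}

The states of $S_2$ are the $(q+1)^n$ tables. The initial table $f_0$ has domain $U$ and constant value $m_{init}$, so $L(f_0)=\col(S_1,U)$. On an edge of color $c$, the memory passes from $f$ to a fixed $c$-update of $f$; hence it is chromatic. For $v\in V_0$, the move $S_2(v,f)$ is $S_1(v,f(v))$ if $v\in\dom(f)$, and any edge leaving $v$ otherwise.

A play with $S_2$ from a node of $U$, together with the successive states of $S_2$, satisfies the three hypotheses below by definition. So the theorem follows from this lemma.

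\begin{lemma}
\label{lemma:main}
Let $e_k=(v_{k-1},c_k,v_k)$, $k\ge1$, be an infinite path, and let $f_0,f_1,\ldots$ be tables such that
\begin{enumerate}[label=\textup{(\roman*)}]
\item $v_0\in\dom(f_0)$;
\item $f_k$ is a $c_k$-update of $f_{k-1}$ for every $k\ge 1$;
\item $e_k=S_1\big(v_{k-1},f_{k-1}(v_{k-1})\big)$ whenever $v_{k-1}\in V_0\cap\dom(f_{k-1})$.
\end{enumerate}
Then $c_1c_2\ldots\in L(f_0)$.
\end{lemma}

\begin{proof}
Suppose that $m=f_{k-1}(v_{k-1})$ is defined. By (iii) and \eqref{eq:step},
\[
c_k\cdot L\big(v_k,\delta(m,e_k)\big)\subseteq L(v_{k-1},m)\subseteq L(f_{k-1}),
\]
so the update $f_k$ is defined at $v_k$. Starting from (i), we get $v_k\in\dom(f_k)$, and hence $L(f_k)\neq\varnothing$, for all $k$. The definition of an update also gives $c_k\cdot L(f_k)\subseteq L(f_{k-1})$. Therefore
\[
\varnothing\neq c_1\ldots c_k\cdot L(f_k)\subseteq L(f_0)\qquad\text{for all $k$.}
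\]
The set $L(f_0)$ is closed, being a finite union of closed sets, so it contains $c_1c_2\ldots$.
\end{proof}

\noindent\textbf{Remark.} The entries of our tables need not come from any history. Take two nodes $u,v$ whose only edges are loops of the same color $c$, and let $U=\{u\}$. Every set $L(\cdot,\cdot)$ equals $\{c^\omega\}$. After one step the table is defined at $v$, although no path leads from $U$ to $v$. Thus $S_2$ does not satisfy the soundness invariant of~\cite{koz}.

\section{Proof of Theorem \ref{thm:second_upper}}
\label{sec:second_upper}

We keep the notation of Section~\ref{sec:first_upper}. A state of $S_2$ is now a list $F$ of $n$ pairs from $V\times M$ in which every node occurs once. There are $n!\,q^n$ such lists. (Using an ordering as memory is a familiar device, as in latest appearance records~\cite{gh}.) For $0\le i\le n$, the first $i$ pairs of $F$ form a table $F^i$, which we call a \emph{prefix} of $F$. Clearly, $L(F^0)\subseteq\ldots\subseteq L(F^n)$.

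The initial list has the nodes in non-increasing order under $\preceq$, each paired with $m_{init}$. At $v\in V_0$, the strategy plays $S_1(v,m)$, where $(v,m)$ is in the current list.

On color $c$, the list $F$ changes as follows. The \emph{rank} of a node $v$ is the least $i$ such that $c\cdot L(v,m)\subseteq L(F^i)$ for some $m$, and we pair $v$ with such an $m$. If there is no such $i$, then $v$ has rank $n+1$ and is paired with $m_{init}$. The new list consists of these pairs, sorted by non-decreasing rank. Since the sets $L(F^i)$ are nested, for each $i\le n$ the pairs of rank at most $i$ form a $c$-update of $F^i$. Thus \emph{every prefix of the old list has a $c$-update that is a prefix of the new list}.

Take a play with $S_2$ from a node $v$, with coloring $c_1c_2\ldots$. The nodes $u$ with $v\preceq u$ occupy a prefix $f_0$ of the initial list, and $v\in\dom(f_0)$. For $k=1,2,\ldots$, let $f_k$ be a $c_k$-update of $f_{k-1}$ that is a prefix of the list after $k$ steps. Hypotheses (i) and (ii) of Lemma~\ref{lemma:main} hold by this choice, and (iii) holds because each table is a part of the current list. Hence
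\[
c_1c_2\ldots\in L(f_0)=\bigcup_{u\,:\,v\preceq u}\col(S_1,u),
\]
which proves the theorem.

\section{Proof of Theorem \ref{thm:lower_bound}}
\label{sec:lower_bound}

\begin{proof}[Proof of \textup{(a)}]
We turn the index problem of one-way communication complexity (see~\cite{knr}) into a game. Let $V_1=\{u\}$ and $V_0=\{v_1,\ldots,v_n\}$. For every function $g\colon[n]\to[q]$ and every $i\in[n]$, there is an edge $(u,g,v_i)$. The node $v_i$ has $q$ loops, colored $(i,j)$ for $j\in[q]$. On the edge $(u,g,v_i)$, the strategy $S_1$ stores $g(i)$, and then it takes the loop $(i,g(i))$ forever. It has $q$ states, and
\[
\col(S_1,u)=\{\,g\,(i,g(i))^\omega\mid g\colon[n]\to[q],\ i\in[n]\,\}.
\]
Let $S_2$ be chromatic with $\col(S_2,u)\subseteq\col(S_1,u)$, and let $s_g$ be its state after reading the color $g$. Player 1 may open with any edge $(u,g,v_i)$, so the loop $S_2(v_i,s_g)$ must have color $(i,g(i))$ for every $i$. Hence $s_g$ determines $g$, and $S_2$ has at least $q^n$ states.
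\end{proof}

\begin{proof}[Proof of \textup{(b)}]
The words that we separate are those of~\cite{koz}. The arena there is cyclic and is derived from the self-verifying automata of Jir\'askov\'a and Pighizzini~\cite{jp}. Ours is a path, as in the textbook automaton that guesses the position of a letter counted from the end.

Let $V_1=\{u,v_1,\ldots,v_n\}$ and $V_0=\{t\}$. The edges of color $x$ are a loop at $u$ and the edges of the path $u\to v_1\to\ldots\to v_n\to t$. Every node of $V_1$ has a loop of color $y$, and $t$ has two loops, of colors $a$ and $b$. The strategy $S_1$ counts modulo $q$ the $y$-loops taken at $v_1,\ldots,v_n$. At $t$ it plays $a$ if the count is $0$, and $b$ otherwise.

Let $S_2$ be chromatic with $\col(S_2,u)\subseteq\col(S_1,u)$. Suppose that $w\in\{x,y\}^*$ ends in $x$ and has more than $n$ letters $x$. Exactly one path from $u$ to $t$ has coloring $w$: it leaves $u$ on the $(n+1)$st $x$ from the right. Its count is the number of letters $y$ after that $x$, modulo $q$. The colors $a,b$ occur only at $t$, so after this path $S_2$ must choose the same loop as $S_1$.

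For $g\in\{0,\ldots,q-1\}^n$, put $w_g=xy^{g_1}\ldots xy^{g_n}$. Given $g\neq h$, let $i$ be the last position at which they differ, and choose $r\ge0$ with $g_i+\ldots+g_n+r\equiv0\pmod q$. In the words $w_g\,y^rx^i$ and $w_h\,y^rx^i$, the $(n+1)$st $x$ from the right is the $i$th from the left. Their counts are therefore $0$ and $h_i-g_i\not\equiv0\pmod q$. So $S_2$ makes different moves at $t$ after these two words, and its states after $w_g$ and $w_h$ must already differ. This gives $q^n$ distinct states.
\end{proof}

\end{document}
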